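# Protection Across Strata: Two Atoms per Direction Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** One independent draw from each of $n$ strata gives an unbiased sparse probability vector that keeps every stratum mass. We ask what it costs to also keep, on every draw, $d$ linear statistics that cut across the strata. Such constraints couple the strata and can make other responses noisier. We prove that $2d$ additional atoms remove this effect, for any number of strata and any weights: the covariance stays below that of the independent design, even after that design is given the protected statistics as control variates. Fewer than $3d/2$ additional atoms do not suffice. With $d+s$ additional atoms, $1\le s\le d$, the covariance grows by a factor of at most $(d+s)^2/(4ds)$. The integer form of this curve is optimal for infinitely many parameters and within $9/8$ of optimal for all of them, even against biased estimators. The main tool is a skeleton inequality for quadratics on polytopes, in which the *sum* of the positive eigenvalues of a relative Hessian takes the place of their number. It also gives a sharp curve for splitting a probability vector into two protected parts, and a sharp bound on the distance to the faces of a symmetric polytope.

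## 1 Introduction

Sparse weights are often drawn stratum by stratum: one example per class, one key per block of positions, one treatment per unit. Wang and Li (2026) study random sparse probability vectors $Q$ with mean $p$ that keep prescribed linear statistics on every draw. They determine the worst-case covariance and find that each protected direction uses up one atom.

They also observe that the masses of $n$ equal strata are far cheaper than this worst case. One draw per stratum protects them all with coefficient $1/n$, where their general curve gives $1$. Their argument accommodates further statistics when each is supported inside one stratum. The mean of a covariate or of a value feature is not of this kind, and a single such statistic sends their guarantee back to the general curve. This raises a question:

*How many more atoms does a stratified design need in order to protect $d$ statistics that cut across its strata, without making any response noisier?*

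**How to measure the cost.** Let $S$ be the covariance of one independent draw per stratum. Let $S_{\mid A}$ be what remains of it when the new statistics $AQ$ are used as control variates. We look for unbiased, nonnegative, exactly protected laws with $\operatorname{Cov}(Q)\preceq c\,S_{\mid A}$. The value $c=1$ means that protection brings the full benefit of regression and harms no response.

**Answer.** Feasibility can require $n+d$ atoms. At the budget $n+d+s$ we obtain a factor that does not depend on $n$:

$$
c\le d+1\quad(s=0),\qquad c\le\frac{(d+s)^2}{4ds}\quad(1\le s\le d),\qquad c\le1\quad(s\ge d).
$$

So one atom per direction buys feasibility, and a second removes all variance inflation.

**Contributions.**

1. **The stratified curve (Theorem 1).** The bound holds for arbitrary strata, weights and constraints. In particular, a fractional vector can be rounded under $d$ exact constraints, leaving at most $2d$ coordinates fractional, with covariance below that of independent rounding.
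2. **A skeleton inequality (Theorem 2).** A trace condition on two quadratics produces a point of small cost on a low-dimensional face of an arbitrary polytope.
3. **Lower bounds (Theorem 3).** The curve is exact on several infinite families and always within $9/8$. The number of additional atoms needed for $c=1$ lies between $\lceil3d/2\rceil$ and $2d$. We do not close these two gaps.
4. **Further sharp bounds (Section 5).** We locate the instance optimum for equal classes within $2d$ atoms, find the curve for complementary pairs of samples, and show that boxes maximize the distance to the skeleton.

## 2 Strata, comparator, and examples

Fix a probability vector $p$ with $k$ positive coordinates, a partition of $[k]$ into strata $B_1,\dots,B_n$ of masses $\pi_b$, and a matrix $A$ with $k$ columns. The *slice* is

$$
\mathcal F=\{q\in\mathbb R_+^k:\ q(B_b)=\pi_b\text{ for all }b,\ \ Aq=Ap\}.
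$$

Let $W$ be the space of vectors that sum to zero on every stratum. The number of *crossing directions* is $d=\dim AW$, and the slice has dimension $r=k-n-d$. A random vector $Q$ is *admissible with slack $s$* if

$$
Q\in\mathcal F\ \text{ a.s.},\qquad \mathbb EQ=p,\qquad |\operatorname{supp}Q|\le n+d+s\ \text{ a.s.}
$$

If $r=0$, then $Q=p$ is admissible and has no variance, so we assume $r\ge1$.

**The comparator.** Define

$$
S(q)=\sum_b\ \sum_{i<l\text{ in }B_b}q_iq_l\,(e_i-e_l)(e_i-e_l)^\top
=\sum_b\Bigl(q(B_b)\operatorname{diag}(q|_{B_b})-q|_{B_b}\,q|_{B_b}^\top\Bigr).\tag{1}
$$

Then $S=S(p)$ is the covariance of $\sum_b\pi_be_{I_b}$, where the $I_b\sim p|_{B_b}/\pi_b$ are independent. For $\Sigma\succeq0$ write $\Sigma_{\mid A}=\Sigma-\Sigma A^\top(A\Sigma A^\top)^\dagger A\Sigma$, so that

$$
g^\top\Sigma_{\mid A}\,g=\min_\lambda\ (g-A^\top\lambda)^\top\Sigma\,(g-A^\top\lambda).\tag{2}
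$$

The comparator of Wang and Li is $C_{p\mid A}=(C_p)_{\mid A}$, with $C_p=\operatorname{diag}(p)-pp^\top$. If $A^+$ stacks the stratum indicators on $A$ and the masses are equal, then $S_{\mid A}=C_{p\mid A^+}/n$.

For a polytope $P$, the *skeleton* $\operatorname{sk}_sP$ is the union of its faces of dimension at most $s$. The following standard reductions are proved in Appendix A.

**Proposition 1 (From points to laws).**

- (a) Every point of $\operatorname{sk}_s\mathcal F$ has at most $n+d+s$ atoms.
- (b) If $AQ=Ap$ a.s. and $\operatorname{Cov}(Q)\preceq\Sigma$, then $\operatorname{Cov}(Q)\preceq\Sigma_{\mid A}$.
- (c) Let $Z\subset\mathbb R^k$ be compact. Suppose that for every $H\succ0$ and every $v$, the loss
$$\Phi(q)=(q-p)^\top H(q-p)+v^\top(q-p)\tag{3}$$
is at most $\operatorname{tr}(H\Sigma)$ at some point of $Z$. Then some finitely supported law on $Z$ has mean $p$ and covariance at most $\Sigma$.

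**Examples.** In *class-balanced reweighting*, the strata are the classes and the rows of $A$ are features whose overall means must be kept. In *balanced sampling*, each unit is a stratum with the two outcomes "in" and "out", and $A$ holds the balancing variables. A stratum with two atoms is then a unit left fractional. *Treatment assignment* is the same with one outcome per arm.

## 3 The stratified Loewner curve

For integers $s\ge0$ put

$$
c_{r,d,s}=\max_{j\in\{1,\dots,r\}}\frac{(j-s)_+\,(j+d)}{j^2}.\tag{4}
$$

**Theorem 1 (Protection across strata).** *For every instance and every $s\ge0$, some finitely supported law, admissible with slack $s$, satisfies*

$$
\operatorname{Cov}(Q)\preceq c_{r,d,s}\,S_{\mid A}.
$$

*In particular, $n+2d$ atoms suffice for $\operatorname{Cov}(Q)\preceq S_{\mid A}$.*

The three bounds in the introduction follow by maximizing $(1-su)(1+du)$ over $u=1/j\in(0,1]$.

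**Corollary 2 (Rounding and independent sums).**

- (a) Let $x\in(0,1)^n$, let $D=\operatorname{diag}(x_i(1-x_i))$, and let $A$ have rank $d<n$. There is a random $X\in[0,1]^n$ with $\mathbb EX=x$, $AX=Ax$, at most $d+s$ fractional coordinates, and $\operatorname{Cov}(X)\preceq c_{n-d,d,s}\,D_{\mid A}$.
- (b) Let $Y_1,\dots,Y_n$ be finitely supported random vectors, let $\Sigma=\sum_b\operatorname{Cov}(Y_b)$, and let $A$ have rank $d$. There are random $Y_b'\in\operatorname{conv}(\operatorname{supp}Y_b)$ with $\mathbb EY_b'=\mathbb EY_b$ and $\operatorname{Cov}(\sum_bY_b')\preceq\Sigma_{\mid A}$. On every draw, $A\sum_bY_b'=A\sum_b\mathbb EY_b$, and $Y_b'\in\operatorname{supp}Y_b$ for all but at most $2d$ indices.

Part (b) joins two classical statements. The Shapley–Folkman lemma makes $d$ coordinates of a sum exact by convexifying $d$ summands. The bound of Starr (1969) and Cassels (1975) convexifies none and has squared error at most $\operatorname{tr}\Sigma$. Convexifying $2d$ summands gives both conclusions, with no loss in the constant.

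### 3.1 Comparison with the closest results

Table 1 expresses earlier guarantees as multiples of $S_{\mid A}$ at the budget $n+d+s$.

| Result | Setting | Factor | Slack at which it is at most $1$ |
|---|---|---|---|
| Wang and Li (2026), Theorem 1 | equal masses | $\dfrac{n(r-s)}{(s+1)r}$ | about $nr/(n+r)$ |
| Sub-isotropic walk, Bansal (2019) | two-point strata | any number above $1+\dfrac d{s+1}$ | none |
| **This paper** | arbitrary strata | $c_{r,d,s}$ | $d$ |

*Table 1. Guarantees at a common support size.*

The second row is derived from Bansal's argument and is not stated in his paper. His Theorem 2.5, due to Bansal and Garg (2017), supplies steps on $t$ fractional coordinates with covariance $U\preceq\eta\operatorname{diag}(U)$, for any $\eta>t/(t-d)$. We stop the walk at $d+s$ fractional coordinates and add the step covariances.

That row agrees with Theorem 1 at $s=0$. It is about four times larger when $1\ll s\ll d$, and it never reaches one. The walk does give things that we do not: tail bounds, polynomial running time, and constraints that change along the way. The first row remains better than ours when there are few strata.

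### 3.2 How the curve is attained

By Proposition 1 we may fix one loss $\Phi$ and look for one good point of the skeleton. The natural potential is $\Phi(q)+\operatorname{tr}(HS(q))$, the expected loss of finishing from $q$ by independent draws. It is affine in each stratum, so without $A$ it is minimized at a vertex. This is the principle of pipage rounding (Ageev and Sviridenko, 2004).

With $A$, the potential can be strictly convex on the whole slice, and descent stalls in the interior. However, the eigenvalues of its Hessian relative to $H$ have a small sum. We show that this is enough.

A *product form* on a polytope $P$ is a finite sum of products of two affine functions, each nonnegative on $P$. These are the degree-two certificates of Handelman (1988). A subscript $T$ denotes the restriction of a quadratic form to a subspace $T$.

**Theorem 2 (Skeleton inequality).** *Let $\Phi$ be a quadratic function with quadratic part $x^\top Hx$, where $H\succ0$. Let $N$ be a product form on a polytope $P$, with quadratic part $-x^\top Jx$ in the directions of $P$. Let $y$ minimize $\Phi+N$ over $P$, and let $T$ be the direction space of the smallest face containing $y$. If an integer $s\ge0$ satisfies*

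$$
\operatorname{tr}\bigl(I-H_T^{-1}J_T\bigr)\le s,\tag{5}
$$

*then*

$$
\min_{\operatorname{sk}_sP}\Phi\ \le\ \min_P\,(\Phi+N).
$$

*Condition (5) holds whenever the positive eigenvalues of $I-H^{-1/2}JH^{-1/2}$ sum to at most $s$.*

*Proof of Theorem 1.* Fix a loss (3), and put $c=c_{r,d,s}$ and $N(q)=c\operatorname{tr}(HS(q))$. The first expression in (1) shows that $N$ is a product form on $\mathcal F$. The second shows that $J=cH^\circ$ on $W$, where $H^\circ$ is the block-diagonal part of $H$ with respect to the strata.

Take $y$ and $T$ as in Theorem 2, and let $j=\dim T\le r$. Condition (5) is trivial for $j=0$, so let $j\ge1$. Let $W_y$ consist of the vectors of $W$ supported in $\operatorname{supp}y$. Then $T=W_y\cap\ker A$, so $\dim W_y\le j+d$.

The space $W_y$ has an $H^\circ$-orthonormal basis in which every vector is supported in one stratum. The forms $H$ and $H^\circ$ agree on such vectors. Hence the trace of $H$ relative to $H^\circ$ on $W_y$ is $\dim W_y$.

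Restriction to $T$ can only lower this trace. So the eigenvalues $\sigma_1,\dots,\sigma_j$ of $H_T$ relative to $H^\circ_T$ sum to at most $j+d$. The arithmetic-harmonic mean inequality and (4) give

$$
\operatorname{tr}\bigl(I-H_T^{-1}J_T\bigr)=j-c\sum_i\frac1{\sigma_i}\le j-\frac{cj^2}{j+d}\le s .
$$

Theorem 2 yields $q\in\operatorname{sk}_s\mathcal F$ with $\Phi(q)\le\Phi(p)+N(p)=c\operatorname{tr}(HS)$. Now apply Proposition 1(c), (a) and (b). ∎

### 3.3 Proof of the skeleton inequality

We leave a stalled point by jumping to the boundary of its face. To account for the jumps we use homogeneous coordinates, in which a sublevel set of $\Phi$ becomes a Lorentz cone. The idea of taking traces against a Lorentzian form comes from Drozdov (2023), who used it for the Grace–Danielsson inequality.

Let $\mathcal C$ be a pointed polyhedral cone spanning a space $L$. Let $E$ and $R$ be quadratic forms on $L$, and write $E(\cdot,\cdot)$ and $R(\cdot,\cdot)$ for their bilinear forms. Assume that:

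- $E$ has signature $(1,\dim L-1)$;
- $R$ is a finite sum of products of two linear forms, each nonnegative on $\mathcal C$;
- $R>0$ on $\mathcal C\setminus\{0\}$, and $R\ge E$ on all of $L$.

Put $\theta=E/R$ on $\mathcal C\setminus\{0\}$, so that $\theta\le1$. Let $z\in\mathcal C$ have $E(z)>0$, and let $U$ be a subspace containing $z$. The form $-E$ is a Euclidean structure on $U_z=\{u\in U:E(z,u)=0\}$. For an orthonormal basis $(u_i)$ of $U_z$, define the *excess*

$$
\Theta(U,z)=\sum_i\bigl(1+\theta(z)R(u_i)\bigr).
$$

*Obstacle 1: after a jump, the point is no longer stationary in its face.* The first lemma lets us restore stationarity without raising the excess.

**Lemma 3 (Monotonicity).**

- (a) $\Theta(U,z)=\dim U-\theta(z)\,\tau(U)$, where $\tau(U)=\operatorname{tr}(E_U^{-1}R_U)$ does not depend on $z$.
- (b) If $z\in U'\subseteq U$, then $\Theta(U',z)\le\Theta(U,z)$.

*Proof.* In the basis $z/\sqrt{E(z)},u_1,u_2,\dots$, the form $E_U$ is $\operatorname{diag}(1,-1,\dots,-1)$. Thus $\tau(U)=1/\theta(z)-\sum_iR(u_i)$, which is (a).

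For (b), extend an orthonormal basis of $U'_z$ to one of $U_z$. Each added term is at least $1-\theta(z)\ge0$, because $R(u_i)\ge E(u_i)=-1$. ∎

*Obstacle 2: a jump lowers $\theta$, which raises the excess.* The second lemma shows that the lost dimension pays for this.

**Lemma 4 (Boundary step).** *Let $F$ be a face of $\mathcal C$ whose span $U$ has dimension $j+1$. Suppose that $z$ lies in the relative interior of $F$, maximizes $\theta$ on $F\setminus\{0\}$, and has $E(z)>0$. Suppose also that $\nu=j-\Theta(U,z)\ge1$.*

*Then a proper face of $F$ contains a point $z'\ne0$ with $E(z')\ge0$. If $\nu>1$, then moreover $E(z')>0$, and this face lies in a subspace $U'$ with $\Theta(U',z')\le\Theta(U,z)$.*

*Proof.* Scale $z$ so that $E(z)=1$. Stationarity gives $E(z,u)=\theta(z)R(z,u)$ for all $u\in U$. Hence, for $x\in U_z$,

$$
E(z+x)=1-|x|^2,\qquad \theta(z)R(z+x)=1-\langle x,Gx\rangle,
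$$

where $G$ is self-adjoint and $\langle x,Gx\rangle=-\theta(z)R(x)\le\theta(z)|x|^2$. So $G\preceq I$, and $\operatorname{tr}G=\nu$ by the definition of $\Theta$.

*The boundary is near.* The polyhedron $K=\{x\in U_z:z+x\in F\}$ has the origin in its interior. A linear form that is nonnegative on $\mathcal C$ and vanishes at $z$ vanishes on $U$. Discarding the products that contain such a factor, we can write

$$
1-\langle x,Gx\rangle=\sum_\alpha w_\alpha\bigl(1+\langle a_\alpha,x\rangle\bigr)\bigl(1+\langle b_\alpha,x\rangle\bigr),
$$

where $w_\alpha>0$, $\sum_\alpha w_\alpha=1$, and every factor is nonnegative on $K$. Taking the trace of the quadratic parts gives $\nu=-\sum_\alpha w_\alpha\langle a_\alpha,b_\alpha\rangle$. So one of the vectors $a_\alpha,b_\alpha$ has squared length at least $\nu$. The distance $\delta$ from the origin to $\partial K$ therefore satisfies $\nu\delta^2\le1$.

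*The jump.* Let $\delta u$, with $|u|=1$, be a nearest boundary point, and put $z'=z+\delta u$. Then $E(z')=1-\delta^2\ge1-1/\nu$.

Since $z'$ is on the relative boundary of $F$, some nonzero linear form $\ell$ on $U$ is nonnegative on $F$ and vanishes at $z'$. The function $x\mapsto\ell(z+x)$ is nonnegative on the ball of radius $\delta$ and vanishes at $\delta u$. It is therefore a positive multiple of $\delta-\langle u,x\rangle$. Thus $z'$ lies in the proper face $F\cap U'$, where

$$
U'=\ker\ell=\mathbb Rz'\oplus(U_z\cap u^\perp).
$$

*The excess.* Let $\nu>1$ and $\beta=\langle u,Gu\rangle\le1$. The displayed decomposition is $E$-orthogonal, and the trace of $G$ on $U_z\cap u^\perp$ is $\nu-\beta$. Also $\theta(z')/\theta(z)=(1-\delta^2)/(1-\beta\delta^2)$, with a positive denominator. Hence

$$
\Theta(U',z')=j-1-\frac{1-\delta^2}{1-\beta\delta^2}\,(\nu-\beta).
$$

The identity

$$
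(1-\delta^2)(\nu-\beta)-(\nu-1)(1-\beta\delta^2)=(1-\beta)(1-\nu\delta^2)\ge0
$$

gives $\Theta(U',z')\le j-\nu=\Theta(U,z)$. ∎

*Assembling the steps.*

**Lemma 5 (Descent).** *Let $s\ge0$ be an integer. If some $z_0\in\mathcal C$ has $E(z_0)>0$ and $\Theta(L,z_0)\le s$, then a face of $\mathcal C$ of dimension at most $s+1$ contains a nonzero point with $E\ge0$.*

*Proof.* Let $U(z)$ be the span of the smallest face containing $z$. Call $z\in\mathcal C$ *good* if $E(z)>0$ and $\Theta(U(z),z)\le s$. The point $z_0$ is good by Lemma 3(b). Choose a good $z$ whose face $F$ has the least dimension $j+1$, and let $U=U(z)$. If $j\le s$ we are done, so assume $j>s$.

Lemma 3(a) then gives $\tau(U)>0$. Let $z^*$ maximize $\theta$ on $F\setminus\{0\}$. It exists because $\theta$ is continuous and homogeneous of degree zero. Since $\theta(z^*)\ge\theta(z)>0$, Lemma 3 gives

$$
\Theta(U(z^*),z^*)\le\Theta(U,z^*)\le\Theta(U,z)\le s .
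$$

So $z^*$ is good, and by minimality it lies in the relative interior of $F$.

Apply Lemma 4 at $z^*$, where $\nu\ge j-s\ge1$. If $j\ge s+2$, then $\nu>1$, and Lemma 3(b) makes $z'$ a good point of a smaller face. This contradicts minimality. Hence $j=s+1$, and $z'$ is the required point. ∎

*Proof of Theorem 2.* Let $\Psi=\Phi+N$, and let $P_y$ be the smallest face containing $y$. Since $y$ minimizes $\Psi$ and lies in the relative interior of $P_y$,

$$
\Psi(y+x)=\Psi(y)+x^\top(H-J)x\quad(x\in T),\qquad (H-J)_T\succeq0 .
$$

Let $L=\mathbb R\times T$, and let $\mathcal C$ be the cone over $\{1\}\times(P_y-y)$. Fix $\varepsilon>0$. Let $R$ and $E$ be the quadratic forms determined by

$$
R(1,x)=N(y+x)+\varepsilon,\qquad E(1,x)=\Psi(y)+\varepsilon-\Phi(y+x).
$$

Homogenizing the factors of $N$ and adding $\varepsilon t^2$ writes $R(t,x)$ as a sum of products that is positive on $\mathcal C\setminus\{0\}$. Next, $(R-E)(t,x)=x^\top(H-J)x\ge0$. Finally, $E(0,x)=-x^\top Hx$ is negative definite, while $E$ is positive at $z_0=(1,0)$. So the three assumptions hold, and $\theta(z_0)=1$.

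The map $(t,x)\mapsto x$ identifies $L_{z_0}$ with $T$. For $u=(t,x)\in L_{z_0}$, expanding $E(u-tz_0)$ gives

$$
-E(u)=x^\top Hx+t^2E(z_0).
$$

So the Euclidean structure of $L_{z_0}$ is a form $\widetilde H\succeq H_T$ on $T$. Since $\theta(z_0)=1$ and $(H-J)_T\succeq0$,

$$
\Theta(L,z_0)=\sum_i(R-E)(u_i)=\operatorname{tr}\bigl(\widetilde H^{-1}(H-J)_T\bigr)\le\operatorname{tr}\bigl(H_T^{-1}(H-J)_T\bigr)\le s .
$$

Lemma 5 gives a point of $\operatorname{sk}_sP$ with $\Phi\le\Psi(y)+\varepsilon$. Let $\varepsilon\downarrow0$.

The last sentence of the theorem holds because the trace of a compression of a symmetric matrix is at most the sum of its positive eigenvalues. ∎

## 4 The curve is tight within 9/8, and one atom per direction is not enough

For an instance, take the infimum of the $c$ for which some random $Q\in\mathcal F$ with at most $n+d+s$ atoms, *biased or not*, satisfies $\mathbb E(Q-p)(Q-p)^\top\preceq cS_{\mid A}$. Let $c^*_{r,d,s}$ be the supremum of this quantity over instances with the given $r$ and $d$. The worst case for unbiased laws lies between $c^*_{r,d,s}$ and $c_{r,d,s}$.

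**Theorem 3 (Lower bounds).** *Let $s<j\le r$, and write $1+d/j=t+f$ with $t$ an integer and $0\le f<1$. Then*

$$
c^*_{r,d,s}\ \ge\ \frac{(j-s)(j+d)}{j^2}\left(1+\frac{f(1-f)}{t(t+1)}\right)^{-1},
$$

*and the last factor can be dropped if $j=s+1$. Consequently*

$$
\tfrac89\,c_{r,d,s}\le c^*_{r,d,s}\le c_{r,d,s},
$$

*with equality on the right whenever a maximizer in (4) divides $d$ or equals $s+1$.*

*Proof.* Take $n=r+d$ two-point strata and uniform $p$. Write the weights of stratum $b$ as $(1\pm z_b)/(2n)$ with $z_b\in[-1,1]$. The matrix $A$ will confine $z$ to a subspace $V$ of codimension $d$. In these coordinates $S$ is the identity, and $S_{\mid A}$ is the orthogonal projection $\Pi$ onto $V$. The budget allows $|z_b|<1$ for at most $d+s$ strata.

Divide the first $j+d$ strata into $j$ groups of sizes $t_i$, with $fj$ groups of size $t+1$ and the others of size $t$. Choose a leader in each group. Constrain every other member to equal $1-\varepsilon$ times its leader.

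These $d$ followers always have $|z_b|<1$, so at least $j-s$ leaders have $z_b^2=1$. Summing the diagonal entries of $\mathbb Ezz^\top\preceq c\Pi$ over the leaders gives

$$
j-s\le c\sum_{i=1}^j\frac1{1+(t_i-1)(1-\varepsilon)^2}.
$$

As $\varepsilon\downarrow0$, the sum tends to

$$
\sum_i\frac1{t_i}=\frac{j^2}{j+d}\left(1+\frac{f(1-f)}{t(t+1)}\right).
$$

This proves the first bound. The factor in parentheses is at most $9/8$, and it equals one when $j$ divides $d$.

For $j=s+1$, confine the first $j+d$ coordinates instead to a $j$-dimensional subspace whose projection has constant diagonal $j/(j+d)$. Such a projection exists by the Schur–Horn theorem. The budget forces $|z_b|=1$ for one of these coordinates. By Cauchy–Schwarz, their squared norm is then at least $(j+d)/j$. Taking traces on these coordinates gives $cj\ge(j+d)/j$. ∎

**Reading the results.** For large $r$, the exact worst-case factors include the following.

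- At $s=0$ the factor is $d+1$.
- At $s=1$ it falls to $(d+2)/4$, for every $d\ge6$.
- At $d=(2t-1)s$, with $t\ge2$ and $s$ a positive multiple of $t-1$, it is $t^2/(2t-1)$.

Taking $j=d\le r$ gives $c^*_{r,d,s}\ge2(1-s/d)$, which exceeds one for $s<d/2$. So the factor one needs at least $\lceil3d/2\rceil$ additional atoms in general. A single crossing direction costs exactly two.

## 5 Beyond one draw per stratum: classes, pairs, and slabs

The proofs for this section are in Appendix B.

**Instance optima.** Following Wang and Li, let $\gamma^*(p,A^+,m)$ be the best coefficient against $C_{p\mid A^+}$ among unbiased protected laws with $m$ atoms. For $n$ equal classes, uniform weights and no crossing directions, they show that it equals

$$
\gamma_0(m)=\frac{k-m}{m(k-n)}
$$

whenever $n$ divides $m$. Arbitrary crossing directions shift this answer by at most $2d$ atoms.

**Corollary 6 (Classes with crossing directions).**

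- (a) If integers $m_b\ge1$ satisfy $\sum_bm_b+2d\le m$, then $\gamma^*(p,A^+,m)\le\max_b\pi_b/m_b$.
- (b) Suppose the classes are equal, $p$ is uniform, and $m\le k$. If $m-2d$ is a positive multiple of $n$ that divides $k$, then
$$\gamma_0(m)\le\gamma^*(p,A^+,m)\le\gamma_0(m-2d).$$

**Complementary pairs.** A sample drawn without replacement leaves a complement that is again a sample. The protected analogue is a vector $Q\le2p$, for then $2p-Q$ is also protected and the two average to $p$. Take $n=1$, so that $d$ is the effective rank of Wang and Li and $r=k-d-1$.

**Theorem 4 (The curve for complementary pairs).** *Let $0\le s<r$ and $j=\min\{r,\max\{2s,1\}\}$. There is an unbiased random $Q\in\mathcal F$ with $Q\le2p$ such that $Q$ and $2p-Q$ share at most $d+1+s$ atoms and*

$$
\operatorname{Cov}(Q)\preceq\frac{j-s}{j^2}\,C_{p\mid A}.
$$

*Uniformly over instances with the given $(k,d)$, the coefficient is optimal if $j\le d+1$. In all cases it is within a factor $1+1/j$ of optimal.*

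For $1\le s\le r/2$ the coefficient is $1/(4s)$. Applying the curve of Wang and Li to the doubled vector $(Q,2p-Q)/2$ gives $(r-s)/((s+1)r)$, which is about four times larger when $1\ll s\ll r$.

**Slabs.** On symmetric polytopes, the skeleton inequality is sharp for every spectrum.

**Theorem 5 (Boxes are extremal).** *Let a polytope $P\subset\mathbb R^r$ contain the origin and lie in finitely many slabs $|a_i^\top x|\le1$. Let $w$ be a probability vector such that $\sum_iw_ia_ia_i^\top$ has eigenvalues $0<\mu_1\le\dots\le\mu_r$. For $0\le s<r$,*

$$
\operatorname{dist}(0,\operatorname{sk}_sP)^2\le\max_{s<j\le r}\frac{j-s}{\mu_1+\dots+\mu_j}.
$$

*For every spectrum and every $s$, boxes approach equality.*

Suppose the unit ball is the ellipsoid of largest volume in an origin-symmetric polytope $P$. The theorem of John (1948) then provides such slabs with $\sum_iw_ia_ia_i^\top=I/r$. Hence *$P$ has a face of codimension $t$ within distance $\sqrt t$ of the origin, for every $1\le t\le r$*, with equality for the cube. The cases $t=1$ and $t=r$ are classical.

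## 6 Related work and conclusion

The cube method (Deville and Tillé, 2004) leaves at most $d$ units fractional. Its variance is usually approximated through regression residuals (Deville and Tillé, 2005). Corollary 2(a) makes the residual variance an upper bound, for a design that leaves at most $2d$ units fractional.

The Gram–Schmidt walk design (Harshaw et al., 2024) and the signing laws of Ercan (2026) round every coordinate. They balance only approximately, and their covariance bounds exceed that of independent signs in some directions. Kerdreux, Colin and d'Aspremont (2017) move the other way from the Shapley–Folkman lemma, convexifying fewer summands at the price of inexact constraints.

Our proofs borrow three further ideas. The separation step and the use of a trace to locate a nearby facet parallel the boundary lemma of Wang and Li. The remaining independent variance also appears in the potential of Bansal (2019). Our lower bounds combine his tied coordinates with Wang and Li's coordinates that always occupy an atom.

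A stratified design can protect any $d$ further statistics with $2d$ further atoms and no increase in any variance. Below that budget, (4) gives the worst-case inflation within $9/8$. Three questions remain open: the exact threshold between $3d/2$ and $2d$, tail bounds with the same constants, and a polynomial-time sampler for the law of Theorem 1.

**AI use statement.** This paper was written by a language model. Its proofs have not been machine-checked.

## A Proofs of the reductions

**Proof of Proposition 1.**

(a) Suppose $q\in\mathcal F$ has $t$ atoms. The space $W_q$ of vectors of $W$ supported in $\operatorname{supp}q$ has dimension $t-n$. The smallest face containing $q$ has direction space $W_q\cap\ker A$, whose dimension is at least $t-n-d$.

(b) The variance of $g^\top Q$ is unchanged when $g$ is replaced by $g-A^\top\lambda$. Minimize over $\lambda$ and use (2).

(c) The set

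$$
\mathcal M=\operatorname{conv}\bigl\{\bigl(q-p,\,(q-p)(q-p)^\top\bigr):q\in Z\bigr\}+\{(0,M):M\succeq0\}
$$

is convex and closed, and the claim is that $(0,\Sigma)\in\mathcal M$. Otherwise some pair $(v,H)$, with $H$ symmetric, separates strictly. The second summand forces $H\succeq0$, and separation gives $\min_Z\Phi>\operatorname{tr}(H\Sigma)$. This inequality persists for $H+\varepsilon I$ with small $\varepsilon>0$, contrary to the hypothesis. ∎

**Proof of Corollary 2.**

(a) Give unit $i$ a stratum with weights $x_i/n$ and $(1-x_i)/n$. Let $X_i$ be $n$ times its first weight under $Q$. The constraint $AX=Ax$ has $d$ crossing directions, and $S$ maps to $D$. Apply Theorem 1 and Proposition 1(b).

(b) Let stratum $b$ index the values $y_i$ of $Y_b$, with weights $\Pr(Y_b=y_i)/n$. Put $Mq=n\sum_iq_iy_i$, so that $MSM^\top=\Sigma$. The matrix $AM$ has $d'\le d$ crossing directions. Apply Theorem 1 with slack $d'$, and set $Y_b'=n\sum_{i\in B_b}Q_iy_i$. At most $2d'$ strata have more than one atom, and Proposition 1(b) gives the covariance bound. ∎

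## B Proofs for Section 5

**Proof of Corollary 6.** Let $C_b$ be the covariance of $e_{I_b}$. The law of total covariance gives $C=\sum_b\pi_bC_b\preceq C_p$. By Proposition 1(b), it suffices for the upper bounds to dominate $\operatorname{Cov}(Q)$ by the stated multiple of $C$.

(a) Apply Corollary 2(b) to $m_b$ copies of $(\pi_b/m_b)e_{I_b}$ for each class. In its proof $M$ maps zero-sum vectors into $W$, so $d'\le d$. The output has at most $\sum_bm_b+2d$ atoms. Its covariance is at most $\sum_b(\pi_b^2/m_b)C_b\preceq\max_b(\pi_b/m_b)\,C$.

(b) Put $m'=m-2d$. As in Rao, Hartley and Cochran (1962), split each class uniformly at random into $m'/n$ equal strata. Given the split there are at most $d$ crossing directions. Theorem 1 therefore supplies an unbiased protected law with at most $m$ atoms and covariance at most the matrix $S$ of that split.

The average of $S$ over splits is the covariance of simple random sampling of $m'/n$ units in each class. This equals $\gamma_0(m')C$, which proves the upper bound.

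Conversely, every probability vector with at most $m$ atoms has $\|q-p\|^2\ge1/m-1/k$. Since $\operatorname{tr}C_{p\mid A^+}\le\operatorname{tr}C=(k-n)/k$, taking traces gives $\gamma^*\ge\gamma_0(m)$. ∎

**Proof of Theorem 4.** Let $P=\{q\in\mathcal F:q\le2p\}$. A coordinate is shared when $0<q_i<2p_i$. A point with $t$ shared coordinates has a smallest face of dimension at least $t-d-1$. So it suffices to find a law on $\operatorname{sk}_sP$.

*Upper bound.* Let $g=(j-s)/j^2$, which is the maximum of $(i-s)/i^2$ over $1\le i\le r$. Fix a loss (3), and put $D=\operatorname{diag}(p)$ and $\kappa=\operatorname{tr}(HD)$. The product form

$$
N(q)=g\kappa\sum_l\frac{q_l(2p_l-q_l)}{p_l}
$$

has $N(p)=g\kappa$ and $J=g\kappa D^{-1}$.

On any subspace $T$ of dimension $i\le r$, the eigenvalues of $H$ relative to $D^{-1}$ sum to at most $\kappa$. The arithmetic-harmonic mean inequality gives $\operatorname{tr}(I-H_T^{-1}J_T)\le i-gi^2\le s$. Theorem 2 and Proposition 1(c) yield $\operatorname{Cov}(Q)\preceq gD$. Proposition 1(b), applied to the rows $\mathbf 1^\top$ and $A$, turns $D$ into $C_{p\mid A}$.

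*Lower bounds.* Let $A$ protect the masses of $d+1$ classes. Then $(C_{p\mid A})_{ii}=p_i(1-p_i/\pi)$, where $\pi$ is the mass of the class of $i$. Suppose a coefficient $c$ holds on all instances.

If $j\le d+1$, take $j$ classes that each contain a leader and a partner, and $d+1-j$ singletons. Add the remaining $r-j$ coordinates to the first class. Let the masses of leaders and partners tend to $1/(2j)$ and all others to zero, with each partner holding more than half of its class.

Every partner and singleton satisfies $|q_i-p_i|<p_i$ on $P$, so these $d+1$ coordinates are always shared. Hence at least $j-s$ leaders have $|Q_i-p_i|=p_i$. Summing diagonal entries over the leaders gives, in the limit, $(j-s)/(4j^2)\le c/4$.

For general $d$, take $d$ singletons and one class of $r+1$ coordinates. Let $j+1$ of the latter have masses tending to $1/(j+1)$. At most $s+1$ of them are shared, so $(j-s)/(j+1)^2\le cj/(j+1)$. Thus $c\ge gj/(j+1)$. ∎

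**Proof of Theorem 5.** Let $\rho$ be the stated maximum. Take $\Phi(x)=|x|^2$ and

$$
N(x)=\rho\sum_iw_i(1-a_i^\top x)(1+a_i^\top x).
$$

The positive eigenvalues of $I-J$ sum to

$$
\max_{0\le j\le r}\bigl(j-\rho(\mu_1+\dots+\mu_j)\bigr)\le s .
$$

Theorem 2 gives a point of $\operatorname{sk}_sP$ with $|x|^2\le\Phi(0)+N(0)=\rho$.

For sharpness, take positive weights $w_1,\dots,w_r$ and the box with $a_i=\sqrt{\mu_i/w_i}\,e_i$. It has the prescribed spectrum. Let $j$ attain the maximum, and let $w_i$ tend to $\mu_i/(\mu_1+\dots+\mu_j)$ for $i\le j$. A point of the $s$-skeleton has at least $j-s$ of its first $j$ coordinates at an endpoint. The square of each such coordinate tends to $1/(\mu_1+\dots+\mu_j)$. ∎
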